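# A Convex Min-Max Theorem with Near-Optimal Error for Repeated Gaussian and Orthogonal Weights at Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bosch and Panahi proposed a Convex Gaussian Min-Max Theorem (CGMT) for problems in which one Gaussian matrix appears $K$ times, linearly. We prove a min-max theorem for every matrix built by sums and products from deterministic, Gaussian and Haar orthogonal matrices, where the random factors may be reused and transposed. If these factors have size polynomial in $n$, and at least $n$, and occur $K$ times in total, the normalized optimal value is within $O(K\sqrt{\log n/n})$ of the value of an alternative problem that contains only Gaussian vectors. The objective need only be continuous and convex-concave. The error is optimal up to the factor $\sqrt{\log n}$, already in the linear Gaussian case. We apply the theorem to vector-valued regression with orthogonally invariant designs and to deep linear features with tied weights.

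## 1 INTRODUCTION

Fix compact convex sets $\mathcal X,\mathcal Y$, a continuous function $\psi$ that is convex in $x$ and concave in $y$, and a random matrix $M$. This paper concerns the value

$$\mathcal P=\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\;x^TMy+\psi(x,y).\tag{1}$$

For $M$ with i.i.d. Gaussian entries, the CGMT (Thrampoulidis et al., 2014) replaces $M$ by two Gaussian vectors. Bosch and Panahi (2025) considered Gaussian matrix sums $M=\sum_{k\le K}A_k^T\tilde GB_k$ and asserted an exact equality of expected values with an alternative problem. Ghane, Malik and Hassibi (2027) disproved this equality. They also proved a corrected limit theorem for matrix variables with a fixed number of columns, without a rate.

We determine, up to a logarithm, how much repetition a Gaussian-vector description can tolerate, and we do so for a much larger class of matrices. Our contributions are:

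1. A finite-dimensional min-max theorem for every noncommutative polynomial in Gaussian, Haar orthogonal and deterministic matrices (Theorem 1). It needs no smoothness, separability or strong convexity. Under strong convexity it also describes the solutions (Theorem 2).
2. A lower bound of order $K/\sqrt n$ on the error (Theorem 3). The prediction is thus accurate for $K\ll\sqrt{n/\log n}$ and can fail for $K\asymp\sqrt n$.
3. A proof that tying the layers of a deep linear feature map has a vanishing effect on every problem of the form (1) (Corollary 3).

### 1.1 Relevance to Machine Learning

Regularized regression with features $X$ and labels in $\mathbb R^k$ takes the form (1) once the loss is dualized. Its matrix is $I_k\otimes X^T$.

#### 1.1.1 Application of CGMT

For Gaussian $X$ and fixed $k$, the theorems cited above give the limiting training and test errors.

#### 1.1.2 Limitation of CGMT

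They do not cover a growing number of outputs. Nor do they cover a design $X=U\Sigma V^T$ with a prescribed spectrum, or features $X=X_0W^L$ produced by a recurrent layer. In the last case one matrix is reused across both outputs and depth, and the entries of $M$ are not jointly Gaussian.

## 2 RELATED WORKS

The CGMT grew out of the work of Gordon (1985) and Stojnic (2013). Dhifallah and Lu (2021), Akhtiamov et al. (2024) and Mallory et al. (2025) extended it to sums of independent Gaussian bilinear forms.

For a repeated Gaussian matrix, the closest result is the limit theorem of Ghane et al. (2027). Bosch (2026a) obtains rates for a fixed number of columns when the objective is smooth, row-separable and strongly convex-concave. Within that class his estimates are finer than ours. Bosch (2026b) studies a one-sided inequality without convexity. All of these results are linear in a Gaussian matrix.

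Regression with an orthogonal or orthogonally invariant design is analyzed asymptotically by Thrampoulidis and Hassibi (2015), Gerbelot et al. (2020) and Tan et al. (2026). In these works the design acts on a single parameter vector.

Our proof borrows several ideas. The alternative operators are modeled on Voiculescu's (1991) Fock space construction and on Yang's (2020) tensor programs. A Hilbert space lifting of Gaussian saddle problems appears in Celentano et al. (2025). Lemma 1 is the conditioning argument of Bolthausen (2014), Bayati and Montanari (2011) and Rangan et al. (2019). Lemma 3 is a matrix form of the divergence-free correction in the last of these. Asgari et al. (2025) study convex learning problems through expected determinants. We also use linearization (Haagerup and Thorbjørnsen, 2005), Peaceman–Rachford splitting (Lions and Mercier, 1979) and Zirnbauer's (1996) colour-flavour transformation. The main new ingredient is Proposition 1.

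## 3 MAIN RESULTS

### 3.1 Notation

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. For random vectors, $\langle a,b\rangle=\mathbb E\,a^Tb$ and $\|a\|_2^2=\langle a,a\rangle$. The constants $C,c>0$ are absolute, and $C_L,c_L>0$ depend only on the depth $L$. Their values may change from line to line.

### 3.2 Extension to the Convex Gaussian Min-Max Theorem

**Definition 1 (Random matrix network).** Let $W_1,\dots,W_p$ be independent *weights*. The weight $W_\ell$ is $n_\ell\times n_\ell$ and is either Haar distributed on $O(n_\ell)$ or Gaussian with i.i.d. $\mathcal N(0,1/n_\ell)$ entries. A *network of depth $L$ and order $K$* is a matrix

$$M=E_0T_1E_1\cdots T_LE_L.\tag{2}$$

The $E_j$ are deterministic. Each $T_j$ is block diagonal, and each block is a weight, a transposed weight or an identity matrix. The order $K$ is the total number of non-identity blocks. Every weight is assumed to occur, and we put $n=\min n_\ell\ge2$ and $\bar n=\max n_\ell$.

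Every polynomial in weights, their transposes and deterministic matrices has this form: pad its monomials with identities and stack them. Rectangular Gaussian matrices are rescaled corners of square ones.

**Definition 2 (Alternative operators).** For each weight take independent vectors $f_j,h_j\sim\mathcal N(0,I/n_\ell)$, $j\ge1$, independently across weights. All are defined on one standard probability space $\Omega$, which may carry further independent variables. In $L^2(\Omega;\mathbb R^{n_\ell})$ choose sequences $(u_j)$ and $(v_j)$ as follows.

- For a Gaussian weight, both are orthonormal bases of the whole space.
- For a Haar weight, they are orthonormal bases of $\{f_1,f_2,\dots\}^\perp$ and $\{h_1,h_2,\dots\}^\perp$, respectively.

The alternative operator of the weight is

$$\mathcal Wa=\sum_j\langle u_j,a\rangle h_j+\sum_j\langle f_j,a\rangle v_j.$$

This operator has norm at most $2$ in the Gaussian case and is unitary in the Haar case. Let $\mathcal M$ be (2) with $W_\ell,W_\ell^T$ replaced by $\mathcal W_\ell,\mathcal W_\ell^*$. The *alternative* problem is

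$$\mathcal A=\min_{x:\Omega\to\mathcal X}\;\max_{y:\Omega\to\mathcal Y}\;\langle x,\mathcal My\rangle+\mathbb E\,\psi(x,y).\tag{3}$$

It is convex-concave, and its value is deterministic.

In Theorems 1–3 we assume that $\|E_j\|\le1$, that $\mathcal X$ and $\mathcal Y$ lie in unit balls, and that $K\le\sqrt n$. For general coefficients and radii $r_{\mathcal X},r_{\mathcal Y}$, rescaling multiplies the error in the value by $r_{\mathcal X}r_{\mathcal Y}\prod_j\|E_j\|$.

**Theorem 1 (Min-max theorem for networks).** *The value $\mathcal A$ does not depend on the choices in Definition 2. For $0\le t\le1$,*

$$\Pr(|\mathcal P-\mathcal A|\ge t)\le\bar n^{\,C_LK^2}e^{-c_Lnt^2}.$$

*Moreover,*

$$\big(\mathbb E(\mathcal P-\mathcal A)^2\big)^{1/2}\le C_LK\sqrt{\frac{\log\bar n}{n}}.$$

**Remark 1.** The bases are never needed in a computation. Rule (5) below applies $\mathcal W$ by drawing one new Gaussian vector, and iteration (6) solves (3) by repeated use of this rule. Corollary 2 gives a formulation with $K\times K$ parameters.

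#### 3.2.1 Proof Sketch

We couple $N$ copies of the objective through weights that are $N$ times larger. As $N\to\infty$, the value per copy tends to $\mathcal A$, and a deviation of size $t$ has probability at most about $e^{-cnNt^2}$.

We then show that the copies can imitate the original problem. Roughly, if the original solution lies in a set $B$ with probability $q$, then all $N$ copies lie in $B$ with probability at least $(q\,\bar n^{-CK^2})^N$. This is proved by comparing the exact densities of two fixed points. Taking for $B$ the set where the value exceeds $\mathcal A+t$ gives $q\le\bar n^{CK^2}e^{-cnt^2}$. Appendix B contains the full proof.

### 3.3 Solutions and Optimality

**Theorem 2 (Functions of solutions).** *Let $\psi$ be $\mu$-strongly convex-concave, with $0<\mu\le1$. Let $\hat z$ and $z^*$ be the saddle points of (1) and (3). The law of $z^*$ does not depend on the choices in Definition 2. For every 1-Lipschitz $\phi$, both bounds of Theorem 1 hold with $\mathcal P-\mathcal A$ replaced by $\mu\,[\phi(\hat z)-\mathbb E\phi(z^*)]$.*

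**Theorem 3 (Lower bound).** *There is an absolute constant $K_0$ with the following property. Whenever $K_0\le K\le\sqrt n$, some problem with a network of depth one and order $K$, with Gaussian weights of size $n$, satisfies*

$$\mathbb E\mathcal P-\mathcal A\ge cK/\sqrt n.$$

The proofs are in Appendices B and C.

## 4 SPECIAL CASES

We first return to the class of Bosch and Panahi.

**Corollary 1 (Gaussian matrix sums).** *Let $M=\sum_{k\le K}A_k^T\tilde GB_k$, where $\tilde G$ is $\tilde n\times\tilde m$ with i.i.d. standard Gaussian entries. Then*

$$|\mathbb E\mathcal P-\mathcal A|\le C\,r_{\mathcal X}r_{\mathcal Y}\Big\|\sum_kA_k^TA_k\Big\|^{1/2}\Big\|\sum_kB_k^TB_k\Big\|^{1/2}K\sqrt{\log(\tilde n+\tilde m+K)}.$$

Next let $M=\sum_{k\le K}A_k^TWB_k$ for a single weight $W$. Put $\kappa=0$ if $W$ is Gaussian and $\kappa=1$ if it is Haar. Write $X=[A_1x,\dots,A_Kx]$ and $Y=[B_1y,\dots,B_Ky]$. Let $F,H$ be independent $n\times K$ matrices with i.i.d. $\mathcal N(0,1/n)$ entries. For a pair $(x,y)$ that is a function of $(F,H)$, define

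$$\alpha=\mathbb EH^TX,\qquad\beta=\mathbb EF^TY,\qquad X_\circ=X-\kappa H\alpha,\qquad Y_\circ=Y-\kappa F\beta,$$

and $P=\mathbb EX_\circ^TX_\circ$, $Q=\mathbb EY_\circ^TY_\circ$.

**Corollary 2 (Finite form).** *Suppose that $P,Q$ are invertible and that $(x,y)$ is almost surely a saddle point of*

$$(x',y')\mapsto\psi(x',y')+\mathrm{Tr}\,X'^T(HQ^{1/2}+X_\circ P^{-1/2}\beta)+\mathrm{Tr}\,Y'^T(FP^{1/2}+Y_\circ Q^{-1/2}\alpha).$$

*Then $(x,y)$ solves (3) for a suitable choice of bases, and*

$$\mathcal A=\mathbb E\big[\mathrm{Tr}\,X^THQ^{1/2}+\mathrm{Tr}\,Y^TFP^{1/2}+\psi(x,y)\big].$$

For $\kappa=0$, the last bracket is the alternative objective of Bosch and Panahi with the Gram matrices replaced by their means. Corollary 2 is a sufficient condition, and Theorems 1 and 2 do not require it to be met. All corollaries are proved in Appendix D.

## 5 APPLICATIONS

### 5.1 Regularized Regression with Vector Valued Labels

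Let $X=U\Sigma V^T$, where $U,V$ are independent Haar matrices and $\|\Sigma\|\le1$. The labels are $X\Theta^*+Z$, with $k$ columns, and we condition on the independent noise $Z$. Consider

$$\min_{|\Theta-\Theta^*|\le1}\;\mathcal L\big(X(\Theta-\Theta^*)-Z\big)+\mathcal R(\Theta),\qquad\mathcal L(B)=\max_{Y\in\mathcal Y}\mathrm{Tr}\,Y^TB-\mathcal L^*(Y).$$

Here $\mathcal R$ and $\mathcal L^*$ are continuous and convex, and $\mathcal Y$ lies in the unit ball. This includes norm and Huber losses with group or nuclear norm penalties.

The matrix $I_k\otimes X^T$ is a network of depth $2$ and order $2k$. Hence (3) gives the optimal cost within $Ck\sqrt{\log\bar n/n}$, for every spectrum. If $\mathcal R$ and $\mathcal L^*$ are $\mu$-strongly convex, Theorem 2 gives the estimation error $|\hat\Theta-\Theta^*|$ within $1/\mu$ times this bound.

### 5.2 Deep Linear Features with Tied Weights

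**Corollary 3 (Tied and untied weights).** *Let $W,W_1,\dots,W_L$ be i.i.d. weights, and let*

$$M_{\rm tied}=E_0WE_1\cdots WE_L,\qquad M_{\rm untied}=E_0W_1E_1\cdots W_LE_L.$$

*The two networks have the same alternative value. Under the assumptions of Theorem 1, and for any coupling,*

$$\mathbb E|\mathcal P_{\rm tied}-\mathcal P_{\rm untied}|\le C_L\sqrt{\log n/n}.$$

*If $\psi$ is strongly convex-concave, the two laws of $z^*$ also agree.*

## 6 CONCLUSION

One alternative problem, built from Gaussian vectors, describes all convex-concave problems whose matrix is a polynomial in Gaussian and Haar weights. It remains accurate for almost $\sqrt n$ repetitions, and in general no further. We have not closed the factor $\sqrt{\log n}$ between the upper and lower bounds, or optimized the dependence on depth. We make no claim about the max-max problem of Bosch and Panahi, which is not convex.

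## A Known Results

**(A1)** (Davidson and Szarek, 2001.) For an $a\times b$ standard Gaussian matrix with $a\ge b$, each of the events $s_{\max}>\sqrt a+\sqrt b+t$ and $s_{\min}<\sqrt a-\sqrt b-t$ has probability at most $e^{-t^2/2}$.

**(A2)** (Log-Sobolev inequalities and their tensorization; Meckes, 2019, Chapter 5.) Take independent weights of size at least $d$, and condition on the determinants of the Haar ones. A function that is 1-Lipschitz in the joint Frobenius norm deviates from its median by $t$ with probability at most $Ce^{-cdt^2}$.

**(A3)** (Eaton, 1989, Chapter 7.) For $d>2r$, the $r\times r$ corner of a Haar matrix in $O(d)$ has density proportional to $\det(I-Z^TZ)^{(d-2r-1)/2}$ on $\{\|Z\|<1\}$.

**(A4)** (Colour-flavour transformation; Wei and Khoruzhenko, 2009, equations (1.1) and (2.20).) Let $Z$ be a complex skew-symmetric $r\times r$ matrix with density $c_d\det(I+ZZ^*)^{-d/2-r+1}$. For Haar $U\in O(d)$ and $d$-vectors $\alpha_k,\alpha_k'$ of Grassmann variables,

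$$\mathbb E_U\exp\sum_{k\le r}\alpha_k^TU\alpha_k'=\mathbb E_Z\exp\frac12\sum_{k,l}\big(Z_{kl}\,\alpha_k^T\alpha_l+(Z^*)_{kl}\,\alpha_k'^T\alpha_l'\big).$$

By Hua (1963, Chapter 2), $c_d=\pi^{-r(r-1)/2}\prod_{i=1}^{r-1}\Gamma(d+2i)/\Gamma(d+i)$, including for $d=0$. Hence

$$\mathbb E\det(I+ZZ^*)^{d/2}=c_d/c_0\le(d+1)^{r(r-1)/2}.\tag{4}$$

## B Proof of Theorems 1 and 2

### B.1 The Replicated Problem

In the *$N$-fold replicated problem*, vectors have $N$ blocks and carry the norm $|a|_N=|a|/\sqrt N$. Deterministic maps act on each block separately. Each weight is replaced by a weight $W_\ell^{(N)}$ of the same type and of size $n_\ell N$. Set

$$\mathcal P_N=\frac1N\min_{x\in\mathcal X^N}\max_{y\in\mathcal Y^N}\Big[x^TM^{(N)}y+\sum_i\psi(x_i,y_i)\Big].$$

Thus $\mathcal P_1=\mathcal P$. All limits below are taken as $N\to\infty$ with everything else fixed.

A *program* starts from a square-integrable variable $\omega$, independent of the $f_j,h_j$, and makes finitely many steps. A step either applies a continuous map of at most linear growth to earlier variables, or multiplies one of them by a weight or its transpose. A program can be run on $\Omega$ with the alternative operators. It can also be run in the replicated problem, starting from i.i.d. copies of $\omega$.

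Fix a weight and a moment in the run. Let $\mathsf I$ be the span of the earlier inputs of $\mathcal W$, and $\mathsf O$ the span of the earlier inputs of $\mathcal W^*$. For a Haar weight, also add the earlier outputs of $\mathcal W^*$ to $\mathsf I$ and those of $\mathcal W$ to $\mathsf O$. So $\mathcal W$ is already known on $\mathsf I$, and $\mathcal W^*$ on $\mathsf O$.

**Lemma 1.** *For a new input $a\perp\mathsf I$,*

$$\mathcal Wa=\Pi_{\mathsf O}\mathcal Wa+\|a\|_2\,h,\tag{5}$$

*where $h\sim\mathcal N(0,I/n_\ell)$ is independent of all earlier variables. The projection is determined by $\langle b,\mathcal Wa\rangle=\langle\mathcal W^*b,a\rangle$ for $b\in\mathsf O$, and it vanishes for a Haar weight. The symmetric rule holds for $\mathcal W^*$.*

*The empirical law of the blocks of the replicated run converges in 2-Wasserstein distance, in probability, to the law of the run on $\Omega$.*

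*Proof.* Write $\mathcal W=\mathsf H+\mathsf F^*$, where $\mathsf Ha=\sum\langle u_j,a\rangle h_j$ and $\mathsf Fb=\sum\langle v_j,b\rangle f_j$. Orthogonal elements of the closed span of the $h_j$ are independent Gaussian vectors, and likewise for the $f_j$. Inductively, earlier variables depend on the Gaussians of this weight only through $\mathsf H(\mathsf I)$ and $\mathsf F(\mathsf O)$. In the Haar case we also maintain $\mathsf F(\mathsf O)\subset\mathsf I$ and $\mathsf H(\mathsf I)\subset\mathsf O$.

In the Gaussian case, $\mathsf H$ and $\mathsf F$ are isometries, so $\mathsf Ha$ is independent of the past. For $b\perp\mathsf O$, the vector $\mathsf Fb$ is independent of $a$. Therefore $\mathsf F^*a\in\mathsf O$.

In the Haar case, $a$ is orthogonal to $\mathsf F(\mathsf O)$ and independent of its orthogonal complement in the closed span of the $f_j$. So $a\perp f_j$ for all $j$. Then $\mathcal Wa=\mathsf Ha$ has norm $\|a\|_2$ and is orthogonal to $\mathsf H(\mathsf I)$. The two inclusions persist because $\mathsf F\mathsf H=0$. This proves (5).

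Now condition the replicated run on its past, and let $a\perp\mathsf I$. For a Gaussian weight, $\Pi_{\mathsf O}^\perp W^{(N)}\Pi_{\mathsf I}^\perp$ is distributed as the same compression of an independent copy. For a Haar weight, $W^{(N)}a$ is uniform on the sphere of radius $|a|$ in $\mathsf O^\perp$. Since $\dim\mathsf O$ is bounded, (5) holds with i.i.d. blocks of $h$, up to $o_P(1)$ in $|\cdot|_N$.

If an input lies in $\mathsf I$ on $\Omega$, replace its image by the corresponding fixed combination of known images. As $\|W^{(N)}\|=O_P(1)$, this changes the replicated run by $o_P(1)$. After these replacements, the vectors spanning $\mathsf I$ and $\mathsf O$ have invertible limiting Gram matrices, so all projection coefficients converge. Wasserstein convergence is preserved by adjoining independent i.i.d. blocks and by continuous maps of linear growth. This completes the induction. ∎

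**Lemma 2.** *$\mathcal P_N\to\mathcal A$ in probability. If $\psi$ is strongly convex-concave, the empirical law of the blocks of the replicated saddle point converges in probability to the law of $z^*$.*

*Proof.* Suppose first that $\psi$ is $\mu$-strongly convex-concave, and put $\eta=\mu9^{-L}$. Let $J(x,y)$ be the saddle point on $\mathcal X\times\mathcal Y$ of

$$\eta\psi(x',y')+\tfrac12|x'-x|^2-\tfrac12|y'-y|^2.$$

The map $J$ is $(1+\eta\mu)^{-1}$-Lipschitz. The saddle point of (3) is the fixed point of

$$(x,y)\mapsto J(x-\eta\mathcal My,\;y+\eta\mathcal M^*x).\tag{6}$$

The inner linear map is the identity plus a skew operator, and $\|\mathcal M\|\le3^L$. So (6) contracts by the factor $(1+\eta\mu)^{-1/2}$. The same holds in the replicated problem with probability tending to one, by (A1). Apply Lemma 1 to a fixed number of iterations, and then let that number grow.

For general $\psi$, adding $\frac\mu2(|x|^2-|y|^2)$ changes both values by at most $\mu$. Let $\mu\to0$. ∎

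In particular, $\mathcal A$ and the law of $z^*$ do not depend on the choices in Definition 2.

### B.2 Comparing a Contraction with Its Replicas

Let $U_\ell\in O(d_\ell)$ be independent Haar matrices. Let $k_\ell\ge1$, with $d_\ell>4k_\ell$ and $\sum k_\ell=K$. Put

$$V=\bigoplus_\ell\big(\mathbb R^{d_\ell\times k_\ell}\oplus\mathbb R^{d_\ell\times k_\ell}\big).$$

We call the two components of each summand its $b$-side and $a$-side. Define $R$ on each summand by $R(b,a)=(U_\ell a,U_\ell^Tb)$. It is a symmetric orthogonal matrix.

Fix $m\ge\dim V$ and put $\theta=1-1/m$. Let $\Xi:V\to V$ be $\theta$-Lipschitz, and let $\xi\sim\mathcal N(0,m^{-4}I)$ be independent of $R$. Let $\mathbf w$ be the unique solution of

$$w=R\,\Xi(w)+\xi.\tag{7}$$

Let $\mathbf w^{(N)}\in V^N$ solve the replicated equation, with matrix $R_N$ and with i.i.d. blocks of noise.

**Proposition 1.** *For every Borel set $B\subset\{w:|w|\le m,\ |\Xi(w)|\le m\}$,*

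$$\liminf_{N\to\infty}\frac1N\log\Pr(\mathbf w^{(N)}\in B^N)\ge\log\Pr(\mathbf w\in B)-CK^2\log m.$$

The loss is only logarithmic in the contraction gap $1/m$. This is why Theorem 1 needs no strong convexity.

#### B.2.1 The Expected Determinant

Let $\mathfrak A$ be the algebra of maps on $V$ that multiply each side of each summand on the right by its own $k_\ell\times k_\ell$ matrix. For $S\in\mathfrak A$, the map $\hat S=RSR$ is obtained by exchanging the two sides, so it does not depend on $R$. For $\|S\|<1$, the determinant $\det(I+SR)$ is positive and does not depend on $R$ either: it equals $\prod_\ell\det(I-S_{\ell,a}S_{\ell,b})^{d_\ell}$.

Let $\pi$ be the orthogonal projection onto $\mathfrak A$ for the trace inner product. It is a normalized partial trace. In particular, it preserves positivity, and $\pi(SXS')=S\pi(X)S'$ for $S,S'\in\mathfrak A$.

For $\|D\|\le\theta$ and $\|S\|<1$, put $D_S=(D-\hat S)(I-SD)^{-1}$. Multiplying out gives

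$$(I+SR)(I-RD)=(I-RD_S)(I-SD).\tag{8}$$

Hence $\det(I-RD)=\Delta(S,D)\det(I-RD_S)$, where

$$\Delta(S,D)=\det(I-SD)/\det(I+SR)>0.$$

**Lemma 3.** *If $\|D\|\le\theta$, there is $S\in\mathfrak A$ with $\|S\|\le\theta$ and $\pi(D_S)=0$. For any such $S$, define $\mathcal T(Y)=\widehat{\pi(D_SYD_S^T)}$ and $Q=I-\theta^2SS^T$. Then $\mathcal T(Q)\preceq\theta^2Q$.*

*Proof.* Suppose that $\|S\|<1$ and $\pi(D_S)=0$. Since $D_S+\hat S=(I+D_SS)D$,

$$(D_S+\hat S)(D_S+\hat S)^T\preceq\theta^2(I+D_SS)(I+D_SS)^T.$$

Apply $\pi$. The terms linear in $D_S$ vanish, which leaves

$$0\preceq\pi(D_SQD_S^T)\preceq\theta^2I-\hat S\hat S^T\preceq\theta^2\hat Q.$$

This gives the bound on $\mathcal T(Q)$. It also forces $\|S\|\le\theta$.

For existence, fix $\theta'\in(\theta,1)$. By what was just shown, the maps $S\mapsto\pi((tD)_S)$, $0\le t\le1$, have no zero with $\|S\|=\theta'$. At $t=0$ the map is the linear isomorphism $S\mapsto-\hat S$. Homotopy invariance of the Brouwer degree gives a zero at $t=1$. ∎

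**Lemma 4.** *For $S$ as in Lemma 3, $\mathbb E\det(I-RD)\le m^{2K^2}\Delta(S,D)$.*

*Proof. Step 1: balancing.* We have $\mathrm{Tr}(Q\,\mathcal T^{*j}(I))\le\theta^{2j}\mathrm{Tr}\,Q$, so $P=\sum_{j\ge0}\mathcal T^{*j}(I)$ converges. It is positive definite, and $\pi(D_S^T\hat PD_S)=\mathcal T^*(P)\preceq P$.

Choose a positive definite $g\in\mathfrak A$ with $g^2Qg^2=P$. Put $\beta=gQg=g^{-1}Pg^{-1}$ and $\tilde D=\hat gD_Sg^{-1}$. Then $R\tilde D=gRD_Sg^{-1}$, and

$$\pi(\tilde D)=0,\qquad\pi(\tilde D^T\hat\beta\tilde D)\preceq\beta,\qquad\pi(\tilde D\beta\tilde D^T)\preceq\hat\beta.\tag{9}$$

It suffices to show that $|\mathbb E\det(I-R\tilde D)|\le m^{2K^2}$.

*Step 2: a determinant inequality.* Let $\mathfrak B$ be the algebra of $2\times2$ block matrices over the complexification of $\mathfrak A$, and extend $\pi$ blockwise. Put

$$\mathcal D=\begin{pmatrix}0&-\tilde D^T\\ \tilde D&0\end{pmatrix},\qquad\Psi(Y)=\pi(\mathcal DY\mathcal D^T)\quad(Y\in\mathfrak B).$$

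The map $\Psi$ preserves positivity. By (9), $\Psi(\beta\oplus\hat\beta)\preceq\beta\oplus\hat\beta$, so its powers are bounded. It is self-adjoint because $\mathcal D^T=-\mathcal D$. Hence $|\Psi(Y)|\le|Y|$.

We claim that every $\mathcal Z\in\mathfrak B$ satisfies

$$|\det(I+\mathcal Z\mathcal D)|\le\det(I+\mathcal Z\mathcal Z^*)^{1/2}.\tag{10}$$

Take a singular value decomposition $\mathcal Z=O_1\mathsf c^{-1}\mathsf s\,O_2$ inside $\mathfrak B$, with $\mathsf c,\mathsf s$ nonnegative diagonal and $\mathsf c^2+\mathsf s^2=I$. The ratio of the left side of (10) to the right side is $|\det X|$, where

$$X=\mathsf c+\mathsf s^{1/2}O_2\mathcal DO_1\mathsf s^{1/2}.$$

Since $\pi(\mathcal D)=0$, the cross term in $|X|^2$ vanishes. Therefore

$$|X|^2=\mathrm{Tr}\,\mathsf c^2+\mathrm{Tr}\big[O_2^*\mathsf sO_2\,\Psi(O_1\mathsf sO_1^*)\big]\le\mathrm{Tr}\,\mathsf c^2+\mathrm{Tr}\,\mathsf s^2=\mathrm{Tr}\,I.$$

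The inequality of arithmetic and geometric means gives $|\det X|\le1$, proving (10).

*Step 3: averaging.* Write $\det(I-R\tilde D)$ as the Berezin integral of $\exp(\bar\eta^T\eta-\bar\eta^TR\chi)$, where $\chi=\tilde D\eta$. The part of the exponent that contains $U_\ell$ is $\sum_{k\le2k_\ell}\alpha_k^TU_\ell\alpha'_k$. Here the $\alpha_k$ are the columns of $[-\bar\eta_b,\chi_b]$ and the $\alpha_k'$ are those of $[\chi_a,\bar\eta_a]$.

Apply (A4) to each $U_\ell$. The exponent becomes $\bar\eta^T\eta+\frac12(\bar\eta,\chi)^T\mathcal Z(\bar\eta,\chi)$. The matrix $\mathcal Z\in\mathfrak B$ is skew-symmetric, and a signed permutation conjugates it to $\bigoplus_\ell(Z_\ell\oplus Z_\ell^*)\otimes I_{d_\ell}$.

Up to sign, the Berezin integral is now the Pfaffian of $J_0+\Lambda^T\mathcal Z\Lambda$, where $J_0=\left(\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right)$ and $\Lambda=I\oplus\tilde D$. Since $\Lambda J_0^{-1}\Lambda^T=\mathcal D$, its square is $\det(I+\mathcal Z\mathcal D)$. By (10) and (4),

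$$|\mathbb E\det(I-R\tilde D)|\le\prod_\ell\mathbb E\det(I+Z_\ell Z_\ell^*)^{d_\ell/2}\le m^{2K^2}.\qquad∎$$

#### B.2.2 Proof of Proposition 1

*Step 1: the density.* Let $\gamma$ be the density of $\xi$, and let $D(w)$ be the Jacobian of $\Xi$, which exists almost everywhere. The map $w\mapsto w-R\,\Xi(w)$ is a bi-Lipschitz bijection with positive Jacobian determinant. So $\mathbf w$ has density

$$p(w)=\mathbb E\big[\gamma(w-R\,\Xi(w))\det(I-RD(w))\big].$$

Put $\mathsf B(w)=\mathbb E\gamma(w-R\,\Xi(w))$ and $\mathsf D(w)=\mathbb E\det(I-RD(w))$. We claim that

$$(2m)^{-4K^2}\le\frac{p(w)}{\mathsf B(w)\mathsf D(w)}\le(2m)^{4K^2}.\tag{11}$$

In summand $\ell$, form the $d_\ell\times2k_\ell$ matrices $\mathbf a_\ell=[\Xi(w)_a,w_a]$ and $\mathbf b_\ell=[w_b,\Xi(w)_b]$. Then

$$|w-R\,\Xi(w)|^2=\sum_\ell|\mathbf b_\ell-U_\ell\mathbf a_\ell|^2.$$

Thus the factor $\gamma$ depends on $U_\ell$ only through the image of one orthonormal $2k_\ell$-frame. Independently draw new images from their law tilted by $\gamma$. Move the old image to the new one by at most $2k_\ell$ reflections, chosen as a function of the two images. This couples $R$ with a matrix $R'$ that has the tilted law, and $\mathrm{rank}(R'-R)\le4K^2$.

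All but $4K^2$ eigenvalues of $(I-R'D)(I-RD)^{-1}$ equal $1$, and all have modulus in $[1/(2m),2m]$. Since $p=\mathsf B\cdot\mathbb E\det(I-R'D)$, (11) follows. The same proof gives (11), with the same constants, for the replicated quantities $p_N,\mathsf B_N,\mathsf D_N$.

*Step 2: cells.* Let $S(w)$ be the lexicographically smallest solution in Lemma 3 for $D(w)$. This is a Borel function. The entries of $S(w)$, $\mathbf a_\ell^T\mathbf a_\ell$ and $\mathbf b_\ell^T\mathbf b_\ell$ are at most $10K^2$ numbers, bounded by $2m^2$ on $B$.

Partition their range into cubes of side $m^{-C_0}$, where $C_0$ is a large absolute constant. Some cube has a preimage $B'\subset B$ with

$$\Pr(\mathbf w\in B')\ge m^{-CK^2}\Pr(\mathbf w\in B).$$

We may assume this probability is positive. Let $w_1,\dots,w_N$ be i.i.d. with the law of $\mathbf w$ conditioned on $B'$.

*Step 3: the Gaussian factor.* We show that for large $N$,

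$$\mathsf B_N(w_1,\dots,w_N)\ge m^{-CK^2N}\prod_i\mathsf B(w_i).\tag{12}$$

Expand the square in $\gamma$. The terms that do not contain $U_\ell$ factor exactly over the blocks. For a summand with $d=d_\ell$ and $r=2k_\ell$, the remaining factor of $\mathsf B(w)$ is

$$I_d(\Gamma)=\mathbb Ee^{\mathrm{Tr}\,\Gamma^TZ},\qquad\Gamma=m^4(\mathbf b^T\mathbf b)^{1/2}(\mathbf a^T\mathbf a)^{1/2},$$

where $Z$ is the corner in (A3). The corresponding factor of $\mathsf B_N$ is $I_{dN}(N\bar\Gamma)$, where $\bar\Gamma$ is formed from the averaged Gram matrices.

The cube is convex and the matrix square root is $\frac12$-Hölder. So for $C_0$ large, $\bar\Gamma$ and all $\Gamma(w_i)$ are within distance $1$ in nuclear norm of a fixed matrix $\Gamma$, whose nuclear norm is at most $2m^6$. Since $\log I_d$ and $\log I_{dN}$ are 1-Lipschitz in that norm, it suffices to compare $I_d(\Gamma)$ with $I_{dN}(N\Gamma)$. Put

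$$h=\sup_{\|Z\|<1}\Big[\mathrm{Tr}\,\Gamma^TZ+\frac d2\log\det(I-Z^TZ)\Big].$$

Relative to the uniform law on $\{\|Z\|<1\}$, the normalizing factor in (A3) lies between $1$ and $2d^{r^2}$. The upper bound follows by integrating over $\{\|Z\|\le1/d\}$. The lower bound, used in dimension $dN$, and Laplace's method give

$$\liminf\tfrac1N\log I_{dN}(N\Gamma)\ge h.$$

On the other hand, $Z'=(1-m^{-8})Z$ satisfies $\mathrm{Tr}\,\Gamma^TZ\le\mathrm{Tr}\,\Gamma^TZ'+1$ and

$$\det(I-Z^TZ)^{(d-2r-1)/2}\le m^{4r(2r+1)}\det(I-Z'^TZ')^{d/2}.$$

So $I_d(\Gamma)\le m^{Cr^2}e^h$. Multiplying over $\ell$ proves (12).

*Step 4: the replicated determinant.* Write $D_i=D(w_i)$, $S_i=S(w_i)$ and $D_i'=(D_i)_{S_i}$. Let $\mathcal T_i$ be the map of Lemma 3 for $(D_i,S_i)$. Fix one value $S$ taken on $B'$, with its matrix $Q$.

Apply (8) to $R_N$, $S$ and $\bigoplus_iD_i$. It shows that $I-R_N\bigoplus_i(D_i)_S$ has least singular value at least $1/(2m^2)$. Both $D_S$ and $\log\Delta(S,D)$ are $m^C$-Lipschitz in $S$ on $\{\|S\|\le\theta\}$. Put $X=R_N\bigoplus_iD_i'$. For $C_0$ large, $I-X$ therefore has least singular value at least $1/(4m^2)$, and

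$$\det\Big(I-R_N\bigoplus_iD_i\Big)\ge e^{-N}\,|\det(I-X)|\prod_i\Delta(S_i,D_i).\tag{13}$$

Since $Q\succeq I/m$, we may also assume that $\mathcal T_i(Q)\preceq\theta Q$ for every $i$.

We show that $\frac1N\log|\det(I-X)|\to0$ in probability. Apply Lemma 1 to the program $g_{j+1}=Xg_j$, whose starting variable consists of $D'$ and an independent standard Gaussian $g_0$.

Suppose that on $\Omega$ the vector $g_j$ is centered Gaussian with covariance $\Sigma_j\in\mathfrak A$, independent of $D'$ and of $g_0,\dots,g_{j-1}$. Since $\pi(D')=0$, each column of $D'g_j$ is orthogonal to the columns of $g_j$ on the same side. By independence it is also orthogonal to the columns of $g_l$ and $D'g_l$ for $l<j$. By (5), $g_{j+1}$ is then a new independent Gaussian, with covariance $\Sigma_{j+1}=\mathbb E\,\mathcal T_1(\Sigma_j)$. As $\Sigma_0=I\preceq mQ$, we get $\Sigma_j\preceq m\theta^jQ$.

Now $\|X\|\le2m$, and $g_0$ is independent of $X$. So the quadratic forms $g_0^TX^jg_0$ and $|X^jg_0|^2$ differ from the corresponding traces by $O_P(\sqrt N)$. Consequently, for each $j\ge1$, in probability,

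$$\tfrac1N\mathrm{Tr}\,X^j\to0,\qquad\tfrac1N|X^j|^2\to\mathrm{Tr}\,\Sigma_j\le m^2\theta^j.$$

Each eigenvalue $\lambda$ of $X$ has $|\lambda|\le2m$ and $|1-\lambda|\ge1/(4m^2)$. It follows that

$$\Big|\log|1-\lambda|+\mathrm{Re}\sum_{l=1}^{2j-1}\lambda^l/l\Big|\le C(m)\,j\,|\lambda|^{2j}.$$

For $|\lambda|>1$ this is a termwise bound. For $|\lambda|\le1$, use the integral form of the remainder and $|1-s\lambda|\ge|1-\lambda|/2$ for $s\in[0,1]$.

Sum over the eigenvalues and use Schur's inequality $\sum|\lambda|^{2j}\le|X^j|^2$. This bounds the absolute value of $\frac1N\log|\det(I-X)|$ by $C(m)j\theta^j+o_P(1)$. Letting $j\to\infty$ proves the claimed convergence.

The left side of (13) is always positive. Averaging over $R_N$ and applying Lemma 4, we find that with probability tending to one over $w_1,\dots,w_N$,

$$\mathsf D_N(w_1,\dots,w_N)\ge m^{-CK^2N}\prod_i\mathsf D(w_i).\tag{14}$$

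*Step 5: conclusion.* By (11), (12) and (14), we have $p_N\ge m^{-CK^2N}\prod_ip(w_i)$ on a subset of $(B')^N$ that carries a fraction $1-o(1)$ of the mass of $\prod_ip(w_i)$ on $(B')^N$. Integrating over this subset proves Proposition 1. ∎

### B.3 Return to the Original Problem

We may assume that $n$ exceeds a constant depending on $L$, since otherwise the tail bound is trivial. We treat both theorems together and for every $N\ge1$.

- For Theorem 1, let $Z_N=\mathcal P_N$ and $s=\mathcal A$.
- For Theorem 2, let $Z_N=\frac\mu N\sum_i\phi(\hat z_i)$ and $s=\mu\,\mathbb E\phi(z^*)$, where the $\hat z_i$ are the blocks of the replicated saddle point.

*Step 1: concentration of the replicas.* The statistic $Z_N$ is $\sqrt2$-Lipschitz in $M^{(N)}$ for the operator norm. For Theorem 2 this follows from strong monotonicity, which gives $\mu|\hat z-\hat z'|\le\|M-M'\|\,|\hat z|$. So $Z_N$ is a $C_L$-Lipschitz function of the weights on the set where all Gaussian weights have norm at most $3$.

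Extend it to a Lipschitz function everywhere, and apply (A1) and (A2). By Lemma 2, each of the finitely many conditional medians tends to $s$. Hence, for $0<t\le1$,

$$\limsup\tfrac1N\log\Pr(|Z_N-s|\ge t)\le-c_Lnt^2.\tag{15}$$

*Step 2: Gaussian weights as Haar corners.* Put $d=\bar n^3$. Realize a Gaussian weight as $G=\Pi\Gamma/\sqrt{n_\ell N}$, where $\Gamma$ is a $dN\times n_\ell N$ standard Gaussian matrix and $\Pi$ keeps the first $n_\ell$ coordinates of each block. We can write $\Gamma(\Gamma^T\Gamma)^{-1/2}=U\Pi^T$ with $U$ Haar in $O(dN)$. Then

$$\tilde G:=\sqrt{d/n_\ell}\;\Pi U\Pi^T=G\,\big(\Gamma^T\Gamma/(dN)\big)^{-1/2}.$$

By (A1), outside an event of probability $3e^{-nN/2}$ we have $\|G\|\le3$ and $\|\tilde G-G\|\le12/\bar n$.

Replace each Gaussian weight by its $\tilde G$, and group the resulting network as $M_1\cdots M_L$, with one $T_j$ in each factor. Outside the exceptional events,

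$$\|M_j\|\le4,\qquad\|M_1\cdots M_L-M^{(N)}\|\le C_L/n.\tag{16}$$

*Step 3: linearization.* Introduce $\tilde x=(x_0,\dots,x_{L-1})$ and $\tilde y=(y_1,\dots,y_L)$, where $x_0=x$, $y_L=y$ and the other components are unconstrained. Define $\tilde M$ by

$$\tilde x^T\tilde M\tilde y=\sum_{j=1}^Lx_{j-1}^TM_jy_j-\sum_{j=1}^{L-1}x_j^Ty_j.$$

Then $\tilde M=M_0+A^T\mathbf UA'$. Here $M_0,A,A'$ are deterministic, $\|A\|,\|A'\|\le\rho:=\bar n^{3/2}$, and $\mathbf U$ is block diagonal with $K$ blocks, each a Haar matrix or its transpose.

Put $m=\bar n^5$ and $\theta=1-1/m$. For $w=(w',w'')$, let $\zeta(w)=(\tilde x,\tilde y)$ be the unique saddle point of

$$\psi(x,y)+\tilde x^TM_0\tilde y+\tfrac1{2m}(|\tilde x|^2-|\tilde y|^2)+\tfrac12|A\tilde x-w'|^2-\tfrac12|A'\tilde y-w''|^2.\tag{17}$$

Let $e(w)=(A\tilde x,A'\tilde y)$. Monotonicity of the optimality conditions gives

$$|e(w)-e(\bar w)|^2\le(e(w)-e(\bar w))^T(w-\bar w).$$

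So $w\mapsto2e(w)-w$ is 1-Lipschitz. Consider the equation

$$w=\theta\,\mathbb J^T(2e(w)-w)+\xi,\qquad\mathbb J=\begin{pmatrix}0&\mathbf U\\-\mathbf U^T&0\end{pmatrix}.\tag{18}$$

We have $\mathbb J^T=\left(\begin{smallmatrix}0&\mathbf U\\ \mathbf U^T&0\end{smallmatrix}\right)(I\oplus-I)$. After reordering coordinates, (18) is therefore an instance of (7), with $\Xi(w)=\theta(I\oplus-I)(2e(w)-w)$ and $\dim V\le2K\bar n^3\le m$.

Let $\mathcal G_N$ be the event that (16) holds and $|\xi|_N\le1/m$. Then $\Pr(\mathcal G_N^c)\le4Ke^{-nN/2}$.

*Step 4: the fixed point nearly solves the problem.* Work on $\mathcal G_N$, at the solution of the replicated form of (18). All vector norms in this step are $|\cdot|_N$.

The matrix $\mathbb J$ is skew and orthogonal. From $(I+\theta\mathbb J^T)w=2\theta\mathbb J^Te+\xi$ we get $|w|\le2|e|+|\xi|$. Also,

$$(I+\mathbb J^T)(e-w-\mathbb Je)=\tfrac1m\mathbb J^T(2e-w)-\xi.$$

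Hence $|e-w-\mathbb Je|\le(4\rho|\zeta|+2)/m$.

Let $\mathsf p(w)$ and $\mathsf q(w)$ be the gradients in $\tilde x$ and $\tilde y$, at $\zeta(w)$, of the terms of (17) other than $\psi$. The last bound gives

$$\delta:=|(\mathsf p-\tilde M\tilde y,\ \mathsf q-\tilde M^T\tilde x)|\le7\rho^2(1+|\zeta|)/m.$$

The components of $\mathsf p,\mathsf q$ that belong to unconstrained variables vanish. So $|y_j-M_{j+1}y_{j+1}|\le\delta$ and $|x_j-M_j^Tx_{j-1}|\le\delta$ for $1\le j<L$.

Back substitution gives $|\zeta|\le C_L(1+\delta)$. Since $\rho^2/m=\bar n^{-2}$, it follows that $\delta\le C_L\bar n^{-2}$ and that $|w|,|\Xi(w)|\le m$. With (16), back substitution also gives

$$|\mathsf p_x-M^{(N)}y|+|\mathsf q_y-M^{(N)T}x|\le C_L/n.$$

In each block, $(x,y)$ is a saddle point of $\psi(x',y')+\mathsf p_x^Tx'+\mathsf q_y^Ty'$. Its duality gap in the replicated problem, divided by $N$, is therefore at most $C_L/n$. Under strong convexity this implies $|(x,y)-\hat z|^2\le C_L/(n\mu)$.

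Define a continuous function of one block by $\sigma(w)=\psi(x,y)+x^T\mathsf p_x$ for Theorem 1, and by $\sigma(w)=\mu\phi(x,y)$ for Theorem 2. We have shown that on $\mathcal G_N$,

$$\Big|Z_N-\frac1N\sum_i\sigma(\mathbf w_i^{(N)})\Big|\le\varepsilon:=C_L/\sqrt n.\tag{19}$$

*Step 5: transfer.* For $0<t\le1$, let

$$B=\{w:|w|\le m,\ |\Xi(w)|\le m,\ \sigma(w)\ge s+t+\varepsilon\}.$$

By (19), if $\mathbf w^{(N)}\in B^N$, then either $Z_N\ge s+t$ or $\mathcal G_N$ fails. Proposition 1 and (15) give

$$\Pr(\mathbf w\in B)\le\bar n^{CK^2}e^{-c_Lnt^2}.$$

By Step 4 with $N=1$, on $\mathcal G_1$ the inequality $Z_1\ge s+t+2\varepsilon$ implies $\mathbf w\in B$. The lower tail is handled in the same way. Absorbing $\varepsilon$ and $\Pr(\mathcal G_1^c)$ into the constants gives the tail bounds of both theorems.

Finally, $|Z_1-s|\le\|M\|+2^L+3$. By (A1) and $K\le\sqrt n$, this has fourth moment at most $C_L$. If $K^2\log\bar n\ge c_Ln$, the second-moment bound is immediate. Otherwise, integrate the tail bound over $[0,1]$ and use Cauchy–Schwarz on the exponentially unlikely event $|Z_1-s|\ge1$. ∎

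## C Proof of Theorem 3

Put $k=K-1$ and $q=\lfloor n/k\rfloor\ge k$. For $v\in\mathbb R^n$, let $S(v)\in\mathbb R^{n\times k}$ hold the first $qk$ coordinates of $v$ in its top $q$ rows, with zeros below. Define a norm by

$$\|Z\|_\diamond^2=\max\{\mathrm{Tr}(BZ^TZ):0\preceq B\preceq I,\ \mathrm{Tr}\,B=k/2\}\le|Z|^2.$$

For independent Gaussian weights $W_1,W_2$, consider

$$\mathcal P=\min_{|v|\le3}\;\|W_1S(v)\|_\diamond+3|v-W_2e_1|.$$

Take $x=(v,1)$ and dualize both norms. This gives (1) with depth one, order $K$ and radii at most $\sqrt{10}$. Normalizing the radii costs only a constant factor.

*The alternative value.* By (5), $g=\mathcal W_2e_1$ is $\mathcal N(0,I/n)$. Also by (5), $\mathcal W_1S(g)=\sqrt{q/n}\,H$, where $H$ is $n\times k$ with i.i.d. $\mathcal N(0,1/n)$ entries. Choose $v=g\mathbf 1_{|g|\le3}$ and use $\|H\|_\diamond^2\le\frac k2\|H\|^2$ together with (A1). Since $\mathcal A\ge0$, this gives

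$$\mathcal A^2\le\frac{qk}{2n}+C\sqrt{k/n}.$$

*The primary value.* Let $S=S(W_2e_1)$. When $\|W_1\|\le3$, the triangle inequality gives $\mathcal P\ge\|W_1S\|_\diamond$.

Let $O$ be the off-diagonal part of $S^TS$. The matrix $B=\frac12(I+O/\|O\|)$ is feasible in the definition of the norm and is independent of $W_1$. Therefore

$$\mathbb E\|W_1S\|_\diamond^2\ge\frac{qk}{2n}+\frac12\,\mathbb E\frac{|O|^2}{\|O\|}\ge\frac{qk}{2n}+\frac{(\mathbb E|O|)^2}{2\,\mathbb E\|O\|}.$$

Each off-diagonal entry has mean absolute value at least $c\sqrt q/n$, so $\mathbb E|O|\ge ck\sqrt q/n$. By (A1), $\mathbb E\|O\|\le2\,\mathbb E\|S^TS-\frac qnI\|\le C\sqrt{qk}/n$. The last fraction above is thus at least $ck/\sqrt n$.

The Gaussian Poincaré inequality gives $\mathrm{Var}\,\mathcal P\le C/n$, and the event $\|W_1\|>3$ is exponentially unlikely. Altogether,

$$(\mathbb E\mathcal P)^2-\mathcal A^2\ge ck/\sqrt n-C\sqrt{k/n}.$$

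Both values are nonnegative and bounded by an absolute constant. The theorem follows once $K_0$ is large enough. ∎

## D Proof of Corollaries 1, 2 and 3

### D.1 Proof of Corollary 1

Let $n=\max(\tilde n,\tilde m,K^2,2)$, and write $\tilde G$ as $\sqrt n$ times a corner of a Gaussian weight $W$ of size $n$. Then $M=E_0(I_K\otimes W)E_1$, with

$$\|E_0\|\,\|E_1\|=\sqrt n\,\Big\|\sum_kA_k^TA_k\Big\|^{1/2}\Big\|\sum_kB_k^TB_k\Big\|^{1/2}.$$

Apply Theorem 1 after rescaling. ∎

### D.2 Proof of Corollary 2

Take $F=[f_1,\dots,f_K]$ and $H=[h_1,\dots,h_K]$. Let $u_1,\dots,u_K$ be the columns of $Y_\circ Q^{-1/2}$, and $v_1,\dots,v_K$ those of $X_\circ P^{-1/2}$. Both families are orthonormal. In the Haar case they are orthogonal to all $f_j$ and all $h_j$, respectively. Complete them to bases as in Definition 2. Then

$$\mathcal WY=HQ^{1/2}+X_\circ P^{-1/2}\beta,\qquad\mathcal W^*X=FP^{1/2}+Y_\circ Q^{-1/2}\alpha.$$

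Taking expectations in the assumed saddle inequalities shows that $(x,y)$ is a saddle point of (3). The formula for $\mathcal A$ follows from $\mathbb EX^TX_\circ=P$ and $\mathrm{Tr}(P^{1/2}\beta)=\mathbb E\,\mathrm{Tr}\,Y^TFP^{1/2}$. ∎

### D.3 Proof of Corollary 3

As in Lemma 2, it suffices to treat strongly convex-concave $\psi$ and to show that the iterates of (6) have the same law for both networks.

Run the untied program. Give label $j$ to inputs of $\mathcal W_j$ and outputs of $\mathcal W_j^*$. Give label $j-1$ to outputs of $\mathcal W_j$ and inputs of $\mathcal W_j^*$.

Take signs $\epsilon_j$ with $\epsilon_0=\epsilon_L=1$. In the replicated run, the substitution $W_j\mapsto\epsilon_{j-1}\epsilon_jW_j$ preserves the law of the weights and leaves $M^{(N)}$ unchanged. It multiplies each vector of label $j$ by $\epsilon_j$. By Lemma 1, vectors on the same side of two different weights are therefore orthogonal on $\Omega$.

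Hence the spaces $\mathsf I_j$ are mutually orthogonal, and so are the spaces $\mathsf O_j$. Moreover, a new input of $\mathcal W_j$ is orthogonal to $\mathsf I_{j'}$ and to $\mathcal W_{j'}^*\mathsf O_{j'}$ for every $j'\ne j$, and symmetrically for $\mathcal W_j^*$.

Rule (5) thus gives the same output whether it is applied with $(\mathsf I_j,\mathsf O_j)$ or with $(\bigoplus_j\mathsf I_j,\bigoplus_j\mathsf O_j)$. The second is the rule of the tied program. By induction on the steps, the two runs have the same law. Theorem 1 then gives the stated bound. ∎
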